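\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Lap}{Lap}

\title{Differentially Private Graph Coloring with Optimal Palettes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-differentially private coloring must let some adjacent vertices share a color.
Xie, Wu, Nguyen and Srinivasan obtain defect $O(\log n/\epsilon)$, for $\epsilon\le 1$, with $\Theta(\Delta/\log n+1/\epsilon)$ colors, where $\Delta$ is the maximum degree.
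We show that $O(\chi\log n)$ colors suffice for the same defect on every graph, where $\chi$ is the chromatic number.
For constant $\epsilon$ the factor $\log n$ is optimal.
The algorithm takes exponential time, and it cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We also give two algorithms that run in expected polynomial time.
On $d$-inductive graphs, the first achieves any defect $K$ above a constant multiple of $1+\log n/\epsilon$ with $O(1+\log n/\log(1+K/d))$ colors.
In particular, $O(\log n)$ colors suffice for defect $O(\log n/\epsilon+d)$.
This palette is optimal for $\epsilon=O(1)$ and $d\le n^{0.99}$, and even forests need $\Omega(\log n/\log\log n)$ colors at polylogarithmic defect.
The second algorithm, with a matching lower bound, determines the optimal defect in terms of $n$, $\Delta$, $\epsilon$ and the palette size, up to constants, for all values of these parameters.
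\end{abstract}

\section{Introduction}

A vertex coloring divides a graph into groups that contain no conflicts.
When the conflicts are confidential, we would like to publish the groups under edge differential privacy (DP)~\cite{DMNS,DR}, which hides whether any one edge is present.
A proper coloring certifies that many edges are absent, so a private algorithm has to allow a \emph{defect}: each vertex may have up to $K$ neighbors of its own color.
The question is how many colors are needed for a given $K$.
\smallskip

Christiansen, Rotenberg, Steiner and Vlieghe~\cite{CRSV} achieve defect $O(\log n)$ by coloring at random with $O(\Delta/\log n+1/\epsilon)$ colors.
Xie, Wu, Nguyen and Srinivasan~\cite{XWNS} keep this palette and add a resampling step that reads the graph.
They prove defect $O(\log n+\log n/\epsilon)$ for all graphs, and give a second algorithm with stated defect $O(\log n/\epsilon+d)$ for $d$-inductive graphs.
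These palettes can be far from the non-private optimum: a star is given $\Theta(n/\log n)$ colors.
\smallskip

To approach the optimum, it is natural to color a large part of the graph, remove it, and repeat.
The obstacle is that an edge influences every round until one of its ends is removed, so composition multiplies the privacy cost by the number of rounds.
We avoid this by giving each vertex one hidden random weight that it keeps throughout.
\smallskip

\textbf{Our Contributions.}
Let $\chi_k(G)$ be the least number of colors in a coloring of $G$ with defect at most $k$, so that $\chi_0=\chi$.
Our algorithms are $\epsilon$-DP on all graphs and meet their utility bounds with probability $1-O(1/n)$.
\begin{itemize}
\item \emph{Arbitrary graphs (main result).}
For every $k\ge0$, we obtain defect $k+24\log n/\epsilon$ with $O(\chi_k(G)\log n)$ colors (Theorems~\ref{thm:batch-priv} and~\ref{thm:batch}).
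For constant $\epsilon$ and defect $O(\log n)$, no private algorithm uses $o(\chi(G)\log n)$ colors on all graphs (Theorem~\ref{thm:lb-chi}).

\item \emph{Inductive graphs.}
For $K$ at least a constant multiple of $1+\log n/\epsilon$, we efficiently obtain defect $K$ with $O(1+\log n/\log(1+K/d))$ colors on $d$-inductive graphs (Theorem~\ref{thm:layer}).
The algorithm is given neither $d$ nor an ordering.
The bound is tight for $\epsilon=O(1)$ and $d\le n^{0.99}$ (Theorem~\ref{thm:lb-ind}).

\item \emph{Bounded degree.}
With $C\le n$ colors and maximum degree $\Delta$, the optimal defect $K^*$ satisfies $1+K^*=\Theta(1+\Phi)$, where
\begin{equation}\label{eq:phi}
\Phi=\frac{\Delta}{C}+\min\left\{\Delta,\ \frac nC,\ \frac{\log n}{\epsilon+\log(2+C\log n/\Delta)}\right\},
\end{equation}
and this is attained efficiently (Corollary~\ref{cor:phi} and Theorem~\ref{thm:lb-deg}).
This answers the question, raised in both~\cite{CRSV} and~\cite{XWNS}, of how far a larger palette can reduce the defect.
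For $\epsilon=O(1)$, colorings that ignore the edges already attain~\eqref{eq:phi}, and the new content is the lower bound.
For large $\epsilon$ a new algorithm is needed as well.
\end{itemize}

\subsection{Related Work}

Table~\ref{tab:prior} compares our guarantees with the two closest papers.
Christiansen et al.~\cite{CRSV} also prove that the defect is $\Omega(\log n/(\log C+\log\Delta))$ for constant $\epsilon$ and polynomially small failure probability.
At $C=\Delta=\sqrt n$ this is $\Omega(1)$, whereas~\eqref{eq:phi} gives $\Omega(\log n/\log\log n)$, even for success probability $1/2$.

\begin{table}[t]
\centering
\caption{Guarantees for $\epsilon\le1$. In the last row, $K\ge A_1(1+\log n/\epsilon)$ for a constant $A_1$.}
\label{tab:prior}
\small
\begin{tabular}{llllll}
\toprule
Method & Graphs & Privacy & Defect & Palette & Time\\
\midrule
\cite{CRSV} & all & $\epsilon$ & $O(\log n)$ & $O(\Delta/\log n+1/\epsilon)$ & poly.\\
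\cite{XWNS} & all & $5\epsilon$ & $O(\log n/\epsilon)$ & $\Theta(\Delta/\log n+1/\epsilon)$ & poly.\\
Algorithm~\ref{alg:batch} & all & $\epsilon$ & $24\log n/\epsilon$ & $O(\chi\log n)$ & exp.\\
\midrule
\cite{XWNS} & $d$-inductive & $3\epsilon$ & $O(\log n/\epsilon+d)$ & $\Theta(\Delta/\log n+1/\epsilon)$ & poly.\\
Algorithm~\ref{alg:layer} & $d$-inductive & $\epsilon$ & $O(\log n/\epsilon+d)$ & $O(\log n)$ & poly.\\
Algorithm~\ref{alg:layer} & $d$-inductive & $\epsilon$ & $K$ & $O(1+\log n/\log(1+K/d))$ & poly.\\
\bottomrule
\end{tabular}
\end{table}

Dhulipala, Henzinger, Li, Liu, Sricharan and Zhu~\cite{MAT} study private coloring in terms of the arboricity $\alpha$.
Their result is reported in~\cite[Table 1]{XWNS} as defect $O(\log n/\epsilon)$ with $O(1+\alpha\epsilon/\log n)$ colors.
That guarantee is unattainable when the defect counts all neighbors of the same color, as it does here and in~\cite{CRSV,XWNS}; see Remark~\ref{rem:arb}.
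We therefore leave it out of the table.
Their private peeling technique, which also appears in~\cite{DLL}, is the basis of Algorithm~\ref{alg:layer}.
We use it to compute a layering of the kind introduced by Barenboim and Elkin~\cite{BE}.

Charging an element only once in a repeated exponential mechanism~\cite{MT} goes back to the set cover algorithm of Gupta et al.~\cite{GLMRT}, under approximate DP.
Ghazi et al.~\cite{GKKMS} obtain pure DP in such settings by subsampling.
Our hidden weights instead play the role of the noisy threshold in the sparse vector technique~\cite{DR}.

Without privacy, $C$ colors always give defect $\lfloor\Delta/C\rfloor$~\cite{Lov}; Wood~\cite{Wood} surveys the area.
Algorithm~\ref{alg:halve} combines repeated halving by the local lemma, as in Alon~\cite{Alon}, with the sampler of He, Wang and Yin~\cite{HWY} and the degree truncation of Blocki et al.~\cite{BBDS}.
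In work on private discrepancy and fair division, Dupr\'e la Tour~\cite{Dup} uses randomized tolerances and recursive splitting with unequal privacy budgets.
That paper also proves a lower bound by comparing the input, conditioned on the output, with independent coins, as we do in Lemma~\ref{lem:hard}.

\section{Preliminaries}

\subsection{Privacy and Probability Tools}

The vertex set $V=[n]$ is public.
Two graphs on $V$ are \emph{neighboring} if they differ in one edge.

\begin{definition}
A mechanism $M$ is $\epsilon$-DP if $\Pr[M(G)\in S]\le e^\epsilon\Pr[M(G')\in S]$ for all neighboring $G,G'$ and all sets $S$ of outputs.
\end{definition}

We use the following standard facts~\cite{DR}.
Post-processing preserves privacy, and privacy parameters add under adaptive composition.
Changing $t$ edges changes output probabilities by a factor of at most $e^{t\epsilon}$.
If one edge changes a statistic by at most $1$, then releasing it with additive noise $Z\sim\Lap(1/\gamma)$ is $\gamma$-DP, and $\Pr[|Z|>t]=e^{-\gamma t}$.
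We write $\Exp(\gamma)$ for the distribution with density $\gamma e^{-\gamma x}$ on $[0,\infty)$.

\begin{lemma}[Shifting]\label{lem:shift}
Let $X\in\mathbb R^V$ have independent $\Exp(\gamma)$ coordinates.
For every measurable $f\ge0$ and every vector $s\ge0$, we have $\E f(X+s)\le e^{\gamma\|s\|_1}\E f(X)$.
\end{lemma}
\begin{proof}
The density at $x\ge0$ is $e^{\gamma\|s\|_1}$ times the density at $x+s$.
\end{proof}

\begin{lemma}[Chernoff--Hoeffding]\label{lem:chernoff}
Let $Y$ be a sum of at most $m$ independent indicators, with $\E Y\le\mu$.
For $t>0$, we have $\Pr[Y\ge\mu+t]\le e^{-2t^2/m}$ and $\Pr[Y\ge t]\le(e\mu/t)^t$.
\end{lemma}

\begin{lemma}[Negative association~\cite{DuRa}]\label{lem:na}
Throw balls into bins independently, possibly with different distributions.
For any set of bins, the probability that all are occupied is at most the product of their individual probabilities of being occupied.
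\end{lemma}

\begin{lemma}[Local lemma]\label{lem:lll}
Consider constraints on $n$ independent uniform bits.
Suppose each constraint involves at most $w$ bits, shares a bit with at most $\Gamma$ constraints (itself included), and is violated with probability at most $p$.
\begin{enumerate}
\item[(i)] \emph{\cite[Lemma 5.1.1 and its proof]{AS}} If $ep\Gamma<1$, a solution exists. Moreover, conditioned on any set of constraints being satisfied, any other constraint is violated with probability at most $ep$.
\item[(ii)] \emph{\cite[Theorem 1.2]{HWY}} There is an absolute constant $c_0>0$ with the following property. Suppose that $wp\Gamma^5\le c_0$, and that the violation probability of a constraint given any partial assignment can be computed in time polynomial in $w$. Then an exactly uniform solution can be sampled in expected time polynomial in $n$, $w$ and $\Gamma$.
\end{enumerate}
\end{lemma}

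\subsection{Defective Coloring}

\begin{definition}\label{def:defect}
In a colored graph, $\df(v)$ is the number of neighbors of $v$ that have the color of $v$.
The \emph{defect} of the coloring is $\max_v\df(v)$.
A \emph{$(C,K)$-coloring} uses at most $C$ colors and has defect at most $K$.
\end{definition}

A graph is \emph{$d$-inductive} if its vertices can be ordered so that each has at most $d$ earlier neighbors.
The least such $d$ is the \emph{degeneracy} $d_G$.
One edge changes $d_G$ by at most $1$, and every vertex set $U$ spans at most $d_G|U|$ edges.
The $1$-inductive graphs are the forests.

\subsection{Notation}

Throughout, $n\ge256$, logarithms are natural unless a base is shown, and $L=\log n$.
We write $N(v)$ for the neighborhood of $v$ and $\one_v$ for the unit vector at $v$.
Implied constants are absolute.
Running times count arithmetic on real numbers, and draws from the noise distributions, as single steps.

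\section{Private defective coloring}

\subsection{Batch sampling algorithm}

A \emph{partial coloring} of $U\subseteq V$ is a map $\sigma:U\to\{0,1,\dots,q\}$, where $0$ means uncolored.
Let $m_G(\sigma)$ count the edges whose ends have the same nonzero value.
Given $\epsilon$, an integer $k\ge0$, and $K\ge k+24L/\epsilon$, put
\[
\beta=\epsilon/2,\qquad a=\beta K-4L,\qquad b=\beta K-10L,\qquad \rho(q)=\frac{\log(q+1)+\beta k/2}{b}.
\]
Since $\beta K\ge\beta k+12L$, we have
\begin{equation}\label{eq:b}
b\ge\beta k+2L\qquad\text{and}\qquad b\ge\beta K/6.
\end{equation}
For $x\in[0,\infty)^V$, define the weight
\[
w_{G,x}(\sigma)=\exp\Bigl(\sum_{v\in U:\ \sigma(v)\ne0}(a-x_v)-\beta\,m_G(\sigma)\Bigr).
\]

\begin{algorithm}[ht]
\caption{Private coloring by batch sampling}
\label{alg:batch}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, privacy parameter $\epsilon$, integer $k\ge0$, target defect $K\ge k+24L/\epsilon$
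\STATE Draw $X_v\sim\Exp(1)$ independently for $v\in V$; set $U\gets V$ and $q\gets1$
\WHILE{$|U|>q$}
\STATE Sample $\sigma:U\to\{0,\dots,q\}$ with probability proportional to $w_{G,X}(\sigma)$
\STATE Color the vertices with $\sigma(v)\neq0$ according to $\sigma$, from a fresh palette of $q$ colors
\STATE If $|\sigma^{-1}(0)|>\rho(q)|U|$, set $q\gets2q$
\STATE $U\gets\sigma^{-1}(0)$
\ENDWHILE
\STATE Give each vertex of $U$ its own fresh color
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:batch} rewards colored vertices and penalizes monochromatic edges.
A vertex with too many conflicts is therefore likely to wait for a later round.
The batch size $q$ doubles whenever a round makes too little progress, so $\chi_k(G)$ need not be known.

At the start of a round $q+1\le n$, so $\rho(q)\le1/2$ by~\eqref{eq:b}.
Hence $|U|/q$ at least halves in every round, and there are at most $\lceil\log_2n\rceil$ rounds.

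\subsubsection{Privacy Analysis}

\begin{theorem}\label{thm:batch-priv}
Algorithm~\ref{alg:batch} is $\epsilon$-DP.
\end{theorem}

\begin{proof}
Fix a possible transcript $\tau=(\sigma_1,\dots,\sigma_r)$.
It determines the output, and the values $U_i,q_i$ in each round, without reference to the graph or to $X$.
Thus
\[
P_{G,x}:=\Pr[\tau\mid\text{input }G,\ X=x]=\frac{\prod_iw_{G,x}(\sigma_i)}{\prod_iZ_{G,x}(i)},
\qquad
Z_{G,x}(i)=\sum_{\sigma:U_i\to\{0,\dots,q_i\}}w_{G,x}(\sigma).
\]
Let $G'=G+uv$ and $x^+=x+\beta\one_u$.
Every partial coloring $\sigma$ satisfies
\begin{equation}\label{eq:sandwich}
w_{G,x}(\sigma)\ \ge\ w_{G',x}(\sigma)\ \ge\ w_{G,x^+}(\sigma).
\end{equation}
Indeed, if $\sigma$ does not color $u$, the three weights are equal.
If it does, the last is $e^{-\beta}$ times the first, and the middle one equals one of these two.

Consider either step from left to right in~\eqref{eq:sandwich}.
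No factor of the denominator increases.
At most one $\sigma_i$ colors $u$, so the numerator falls by a factor of at most $e^\beta$.
Therefore
\[
P_{G,x}\le e^\beta P_{G',x}\qquad\text{and}\qquad P_{G',x}\le e^\beta P_{G,x^+}.
\]
Average over $X$.
The first inequality gives $\Pr_G[\tau]\le e^\beta\Pr_{G'}[\tau]$.
The second, with Lemma~\ref{lem:shift}, gives $\Pr_{G'}[\tau]\le e^{2\beta}\Pr_G[\tau]$.
Finally, $2\beta=\epsilon$.
\end{proof}

\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:batch}
Let $G$ be any graph, and write $\chi_k=\chi_k(G)$.
With probability at least $1-1/n$, Algorithm~\ref{alg:batch} has defect at most $K$ and uses at most
\[
2\chi_k\Bigl(3+\frac{\log n}{\log R}\Bigr)\quad\text{colors, where}\quad
R=\max\Bigl\{2,\ \frac{\epsilon K}{12(\epsilon k+\log(2\chi_k))}\Bigr\}.
\]
In particular, defect $k+24\log n/\epsilon$ is achieved with at most $2\chi_k(3+\log_2n)$ colors.
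\end{theorem}

\begin{proof}
Except with probability $n^{-2}$, every $X_v$ is at most $3L$.
Fix such an $X$, and consider one round conditioned on the earlier ones.

\emph{Defect.}
Fix $v\in U$.
Suppose $\sigma$ gives $v$ a nonzero color that is shared by more than $K$ neighbors, and let $\sigma^0$ be obtained by uncoloring $v$.
Then
\[
w_{G,X}(\sigma)\le e^{a-\beta K}w_{G,X}(\sigma^0)=n^{-4}w_{G,X}(\sigma^0).
\]
The map $\sigma\mapsto\sigma^0$ is at most $q$-to-one, and $q\le n$.
So such a $\sigma$ is drawn with probability at most $n^{-3}$.
Later rounds use other colors and cannot increase $\df(v)$.

\emph{Progress.}
Suppose $q\ge\chi_k$.
Then some $\sigma^*$ colors all of $U$ with $m_G(\sigma^*)\le k|U|/2$.
Let $\sigma$ leave $j>\rho(q)|U|$ vertices uncolored.
Since $j\ge1$ and $a-X_v\ge b+3L$ for every $v$,
\[
\frac{w_{G,X}(\sigma)}{w_{G,X}(\sigma^*)}
\le\exp\bigl(-j(b+3L)+\beta k|U|/2\bigr)
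\le n^{-3}(q+1)^{-|U|}.
\]
There are $(q+1)^{|U|}$ partial colorings, so the round doubles $q$ with probability at most $n^{-3}$.

\emph{Palette.}
The failure events above have total probability at most $n^{-2}+\lceil\log_2n\rceil(n^{-2}+n^{-3})\le1/n$.
Outside them, $q$ doubles only when $q<\chi_k$, so $q+1\le2\chi_k$ always.
The doubling rounds together use at most $2\chi_k$ colors, and so does the last line of the algorithm.
Each remaining round uses at most $2\chi_k$ colors and multiplies $|U|$ by at most $\rho(q)$.
By~\eqref{eq:b}, $\rho(q)\le1/R$, so there are at most $1+L/\log R$ such rounds.
\end{proof}

\begin{remark}
A $(C,K)$-coloring can be refined greedily to a proper coloring with $C(K+1)$ colors.
A polynomial-time algorithm with the guarantee of Theorem~\ref{thm:batch} would therefore approximate $\chi$ within a factor $O(\log^2n)$, which is NP-hard~\cite{Zuc}.
The next two algorithms are efficient.
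\end{remark}

\subsection{Repeated halving algorithm}

For $D\ge1$, the \emph{$D$-truncation} of a graph keeps an edge if it is among the lexicographically first $\lfloor D\rfloor$ edges at both of its ends~\cite{BBDS}.
The result has maximum degree at most $D$, and graphs that already obey this bound are unchanged.
Adding an edge $uv$ changes the truncation in at most three edges: $uv$ itself, and one displaced edge at each end.

For a graph $H$ of maximum degree at most $D$ and $x\in[0,\infty)^V$, let $\Omega_D(H,x)$ be the set of $2$-colorings of $H$ with
\begin{equation}\label{eq:constraint}
\df(v)\le D/2+D^{2/3}+x_v\qquad\text{for every }v\in V.
\end{equation}
The constraint at $v$ involves $v$ and its neighbors.
By Lemma~\ref{lem:chernoff}, we may take $w=D+1$, $\Gamma=D^2+1$ and $p=\exp(-2D^{1/3})$ in Lemma~\ref{lem:lll}.
Conditional violation probabilities are computed from binomial tails.
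Hence there is an absolute constant $D_*$ such that, for all $D\ge D_*$, both parts of that lemma apply and $(1-2ep)^3\ge e^{-1/D}$.

Algorithm~\ref{alg:halve} repeatedly splits every color class by a uniform member of this set.
It uses $B=A(1+L/\epsilon)$, where $A\ge\max\{10,D_*\}$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{Private coloring by repeated halving}
\label{alg:halve}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, privacy parameter $\epsilon$, public integers $1\le\Delta<n$ and $1\le C\le n$
\STATE Color every vertex with the empty string; set $D_0\gets\Delta$ and $i\gets0$
\WHILE{$2^{i+1}\le C$ and $D_i>100B$}
\STATE $H\gets$ the $D_i$-truncation of the graph of currently monochromatic edges of $G$
\STATE Draw $X_v\sim\Exp(\gamma_i)$ independently for $v\in V$, where $\gamma_i=3L/\sqrt{BD_i}$
\STATE Sample $\sigma$ uniformly from $\Omega_{D_i}(H,X)$, and append $\sigma(v)$ to the color of each $v$
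\STATE $D_{i+1}\gets D_i/2+D_i^{2/3}+\sqrt{BD_i}$; \ $i\gets i+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The sequence $D_i$ and the number $r$ of rounds do not depend on $G$.
For $i<r$ we have $D_i>100B\ge1000$, and so $D_{i+1}\le0.7D_i$.
Summing geometric series gives
\begin{equation}\label{eq:geom}
\sum_{i<r}D_i^{-s}=O(B^{-s})\qquad\text{for }s\in\{1/3,\,1/2,\,1\},
\end{equation}
with implied constants that do not depend on $A$.

\subsubsection{Privacy Analysis}

\begin{theorem}\label{thm:halve-priv}
Algorithm~\ref{alg:halve} is $\epsilon$-DP on all graphs, including those of maximum degree above $\Delta$.
\end{theorem}

\begin{proof}
Fix a round $i$ and the earlier splits, and write $\Omega=\Omega_{D_i}$.
First let $H,H'$ have maximum degree at most $D_i$ and differ in one edge $uv$.
Put $x^+=x+\one_u+\one_v$.
Let $\Omega_0$ be the set of $2$-colorings that satisfy~\eqref{eq:constraint} at all vertices other than $u$ and $v$.
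This set is the same for $(H,x)$ and $(H',x^+)$, and
\[
\Omega(H,x)\subseteq\Omega(H',x^+)\subseteq\Omega_0 .
\]
By Lemma~\ref{lem:lll}(i), $|\Omega(H,x)|\ge(1-2ep)|\Omega_0|$.
So every $\sigma$ satisfies
\[
\Pr[\sigma\mid H,x]\le(1-2ep)^{-1}\Pr[\sigma\mid H',x^+].
\]
Lemma~\ref{lem:shift} then gives $\Pr[\sigma\mid H]\le e^{2\gamma_i}(1-2ep)^{-1}\Pr[\sigma\mid H']$.

Neighboring inputs yield truncations that differ in at most three edges.
If we make the deletions before the insertions, the intermediate graphs also have maximum degree at most $D_i$.
The round is therefore $(6\gamma_i+1/D_i)$-DP.
By~\eqref{eq:geom}, these parameters sum to $O(L/B)=O(\epsilon/A)$, which is at most $\epsilon$ for large $A$.
\end{proof}

\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:halve}
Algorithm~\ref{alg:halve} runs in expected polynomial time and uses at most $C$ colors.
There is an absolute constant $A_0\ge1$ such that, if $G$ has maximum degree at most $\Delta$, the defect is at most $A_0(1+\Delta/C+\log n/\epsilon)$ with probability at least $1-1/(2n)$.
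\end{theorem}

\begin{proof}
The running time follows from Lemma~\ref{lem:lll}(ii), and there are at most $2^r\le C$ colors.
Except with probability $rn^{-2}\le1/(2n)$, in each round $i$ every $X_v$ is at most $3L/\gamma_i=\sqrt{BD_i}$.
Then, by induction, the defect after $i$ rounds is at most $D_i$, and truncation never removes an edge.
By~\eqref{eq:geom},
\[
D_r=\frac{\Delta}{2^r}\prod_{i<r}\Bigl(1+2D_i^{-1/3}+2\sqrt{B/D_i}\Bigr)=O(\Delta/2^r).
\]
At termination, either $2^r>C/2$ or $D_r\le100B$.
\end{proof}

\begin{corollary}\label{cor:phi}
For all $1\le\Delta<n$, $1\le C\le n$ and $\epsilon>0$, there is an $\epsilon$-DP algorithm, running in expected polynomial time, that finds a $(C,O(1+\Phi))$-coloring of any graph of maximum degree at most $\Delta$ with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
A fixed balanced partition has defect at most $\min\{\Delta,n/C\}$.
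For a uniformly random coloring, put $\mu=\Delta/C$, $z=L/\mu$ and $t=6(\mu+L/\log(2+z))$.
Since $\log(2+z)\le\sqrt{2+z}$,
\[
\frac t{e\mu}\ge2\Bigl(1+\frac z{\sqrt{2+z}}\Bigr)\ge\sqrt{2+z}.
\]
Lemma~\ref{lem:chernoff} gives $\Pr[\df(v)\ge t]\le(2+z)^{-t/2}\le n^{-3}$ for each $v$.
Among these two colorings and Algorithm~\ref{alg:halve}, use the one with the best guarantee for the public parameters.
This suffices because $\min\{L/\epsilon,\ L/\log(2+z)\}\le2L/(\epsilon+\log(2+z))$.
\end{proof}

\subsection{Layering algorithm}

Algorithm~\ref{alg:layer} peels off layers of low degree and gives each layer its own palette.
Set $A_1=32A_0$, $\gamma=\epsilon/8$ and $\ell=4L/\gamma$.

\begin{algorithm}[ht]
\caption{Private coloring by layering}
\label{alg:layer}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, privacy parameter $\epsilon$, target defect $K\ge A_1(1+L/\epsilon)$
\STATE $\tilde d\gets d_G+\ell+\Lap(1/\gamma)$; \ $T\gets4\tilde d+K$; \ $U\gets V$
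\STATE Draw $X_v\sim\Exp(\gamma)$ and $Y_{v,i}\sim\Exp(\gamma)$ independently for $v\in V$ and $i\in[n]$
\FOR{$i=1,\dots,n$}
\STATE $V_i\gets\{v\in U:|N(v)\cap U|+X_v\le T+\ell+Y_{v,i}\}$; \ $U\gets U\setminus V_i$
\ENDFOR
\STATE $V_{n+1}\gets U$; \ $D\gets\lceil T+2\ell\rceil$, clipped to $[1,n-1]$
\STATE $c\gets$ output of Algorithm~\ref{alg:halve} on $\bigcup_iG[V_i]$ with privacy $\gamma$, degree bound $D$ and $\lceil2A_0D/K\rceil$ colors
\STATE Give each $v\in V_i$ the color $(i,c(v))$
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Analysis}

\begin{theorem}
Algorithm~\ref{alg:layer} is $\epsilon$-DP.
\end{theorem}

\begin{proof}
Releasing $\tilde d$ is $\gamma$-DP.
Given $\tilde d$ and the layers, so is the call to Algorithm~\ref{alg:halve}.
It remains to show that the layers are $6\gamma$-DP given $\tilde d$.
This is the multidimensional AboveThreshold argument of~\cite{DLL,MAT}, which we repeat for our noise distribution.

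Fix a sequence of layers.
Given $X=x$, its probability is a product with one factor for each test.
A tested vertex $v$ leaves $U$ with probability $\min\{1,e^{-\gamma z}\}$, where $z=|N(v)\cap U|+x_v-T-\ell$.
Now add or delete an edge $uu'$, and replace $x$ by $x+\one_u+\one_{u'}$.
In tests of $u$ and $u'$ the value of $z$ increases by $0$, $1$ or $2$, and all other tests are unchanged.
So no probability of staying decreases.
Each of $u,u'$ leaves at most once, and the corresponding factor is multiplied by at least $e^{-2\gamma}$.
With Lemma~\ref{lem:shift}, the total loss is at most $e^{4\gamma}e^{2\gamma}$.
\end{proof}

\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:layer}
Algorithm~\ref{alg:layer} runs in expected polynomial time.
If $G$ is $d$-inductive with $d\ge1$, then with probability at least $1-1/n$ it has defect at most $K$ and uses
\[
O\Bigl(1+\frac{\log n}{\log(1+K/d)}\Bigr)
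\]
colors.
\end{theorem}

\begin{proof}
The running time follows from Theorem~\ref{thm:halve}.
Except with probability $(1+n+n^2)n^{-4}\le1/(2n)$, all noise variables in Lines 1 and 2 have absolute value at most $\ell$.
Assume this.
Then $4d_G+K\le T\le4d_G+K+8\ell$.
A vertex with at most $T$ neighbors in $U$ leaves, and a vertex that leaves has at most $T+2\ell$ neighbors in $U$.

The degrees in $G[U]$ sum to at most $2d_G|U|$.
So the fraction of $U$ that survives a round is at most
\[
\frac{2d_G}{4d_G+K}\le\frac1{2+K/(2d)}.
\]
Hence $V_{n+1}$ is empty, and at most $1+L/\log(2+K/(2d))$ layers are nonempty.

Each layer induces a graph of maximum degree at most $D$.
By Theorem~\ref{thm:halve}, with probability at least $1-1/(2n)$ the defect is at most $K/2+A_0(1+8L/\epsilon)\le K$.
Since $\ell\le K$, we have $D=O(d+K)$, so the number of colors is
\[
O\Bigl(\Bigl(1+\frac dK\Bigr)\Bigl(1+\frac L{\log(2+K/(2d))}\Bigr)\Bigr).
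\]
If $d\ge K$, this is $O(dL/K)$, and we use $\log(1+K/d)\le K/d$.
If $d<K$, we use $\log(1+K/d)\le2\log(2+K/(2d))$.
\end{proof}

The three algorithms can be combined without any prior knowledge of the graph.

\begin{corollary}
Let $K\ge4A_1(1+\log n/\epsilon)$.
There is an $\epsilon$-DP algorithm, given only $G$, $\epsilon$ and $K$, with the following guarantee.
If $G$ is $d$-inductive ($d\ge 1$) and has maximum degree $\Delta$, then with probability at least $1-3/n$ the defect is at most $K$ and the number of colors is
\[
O\Bigl(1+\min\Bigl\{\chi_{\lfloor K/2\rfloor}(G)\log n,\ \ \frac\Delta K,\ \ \frac{\log n}{\log(1+K/d)}\Bigr\}\Bigr).
\]
Without the first term of the minimum, it can be made to run in expected polynomial time.
\end{corollary}

\begin{proof}
Release $\tilde\Delta=\lceil\Delta+8L/\epsilon+\Lap(4/\epsilon)\rceil$, clipped to $[1,n-1]$.
Except with probability $n^{-2}$, we have $\Delta\le\tilde\Delta\le\Delta+K$.
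Run each algorithm with privacy $\epsilon/4$.
In Algorithm~\ref{alg:batch} take $k=\lfloor K/2\rfloor$, and in Algorithm~\ref{alg:halve} take degree bound $\tilde\Delta$ and $\lceil2A_0\tilde\Delta/K\rceil$ colors.
Output the coloring with the fewest colors, which is post-processing.
For the last claim, omit Algorithm~\ref{alg:batch}.
\end{proof}

\section{Lower bounds}

The bounds in this section hold for every $\epsilon$-DP algorithm, whatever its running time.

\subsection{Inductive graphs}

Fix an integer $1\le d<n$.
We define a random graph $\mathbf G_d$ whose edge probabilities resemble those of preferential attachment.
Vertices below $d$ are isolated.
Each vertex $y\ge d$ has $d$ \emph{slots}, one for each residue $r$ modulo $d$, and all slots are independent.
Slot $(y,r)$ selects at most one vertex.
It selects $x$, where $d\le x<y$ and $x\equiv r\pmod d$, with probability
\[
p_{xy}=\frac d{4\sqrt{xy}},
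\]
and in that case $xy$ is an edge.
Summing over the eligible $x$, we have $\sum_xd/\sqrt x\le\int_0^yt^{-1/2}\,dt=2\sqrt y$.
So a slot selects a vertex with probability at most $1/2$.
Each vertex has at most $d$ smaller neighbors, so $\mathbf G_d$ is always $d$-inductive.

For a nonempty set $S\subseteq[n]$ with least element $x$, put $W(S)=\sum_{y\in S\setminus\{x\}}(xy)^{-1/2}$.

\begin{lemma}\label{lem:harmonic}
$\sum_{y\in S}1/y\le1/x+2\log(1+W(S)/2)$.
\end{lemma}

\begin{proof}
Let $y_1<\dots<y_m$ be the elements of $S\setminus\{x\}$, and let $s_j=\sum_{i\le j}y_i^{-1/2}$.
Then $s_j\le\int_x^{y_j}t^{-1/2}\,dt$, that is, $\sqrt{y_j}\ge\sqrt x+s_j/2$.
Therefore
\[
\sum_j\frac1{y_j}=\sum_j\frac{s_j-s_{j-1}}{\sqrt{y_j}}
\le\int_0^{s_m}\frac{ds}{\sqrt x+s/2}
=2\log\Bigl(1+\frac{s_m}{2\sqrt x}\Bigr),
\]
and $s_m/\sqrt x=W(S)$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $M$ be $\epsilon$-DP, let $K\ge1$, and put $\Lambda=\log(1+16e^{2\epsilon}K/d)$.
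If $C<\log(n/d)/(3\Lambda)$, then $M(\mathbf G_d)$ is a $(C,K)$-coloring of $\mathbf G_d$ with probability at most $1/6$.
\end{lemma}

\begin{proof}
Fix a coloring $c$ that has at most $C$ colors and is output with positive probability.
It suffices to show that, conditioned on $M(\mathbf G_d)=c$, the defect is at most $K$ with probability at most $1/6$.

Restrict the color classes to $\{d,\dots,n\}$.
Since $\sum_{y=d}^n1/y\ge\log(n/d)$, some class $S$ has $\sum_{y\in S}1/y>3\Lambda$.
Its least element $x$ satisfies $1/x\le1/d\le\log(1+16/d)\le\Lambda$.
Lemma~\ref{lem:harmonic} now gives $W(S)\ge32e^{2\epsilon}K/d$.

Changing one slot changes at most two edges, so it changes the probability of the output $c$ by a factor of at most $e^{2\epsilon}$.
Let $y\in S\setminus\{x\}$.
By Bayes' rule, conditioned on the output and on all other slots, slot $(y,x\bmod d)$ selects $x$ with probability at least $e^{-2\epsilon}p_{xy}$.
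By averaging, this also holds conditioned on the output and on any subset of the other slots.

Expose these slots one at a time.
It follows that, given the output, $\df(x)$ stochastically dominates a sum $Y$ of independent indicators with mean $\mu=e^{-2\epsilon}dW(S)/4\ge8K$.
By Chebyshev's inequality, $\Pr[Y\le K]\le\mu/(7\mu/8)^2\le8/49<1/6$.
\end{proof}

Since $\mathbf G_d$ is $d$-inductive, we obtain the following.

\begin{theorem}\label{thm:lb-ind}
Let $1\le d<n$ and $K\ge1$.
If an $\epsilon$-DP algorithm finds a $(C,K)$-coloring of every $d$-inductive graph with probability at least $1/2$, then
\[
C\ge\frac{\log(n/d)}{3\log(1+16e^{2\epsilon}K/d)}.
\]
\end{theorem}

For $\epsilon=O(1)$ and $d\le n^{0.99}$, this and the trivial bound $C\ge1$ match Theorem~\ref{thm:layer}.
For forests and constant $\epsilon$, they also match Theorem~\ref{thm:batch} with $k=0$, for every admissible $K$.
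Thus forests, although $2$-colorable, need $\Omega(\log n/\log\log n)$ colors at any polylogarithmic defect.

\begin{remark}\label{rem:arb}
Forests have arboricity $\alpha=1$.
So Theorem~\ref{thm:lb-ind} rules out $O(1+\alpha\epsilon/\log n)$ colors with defect $O(\log n/\epsilon)$ in the sense of Definition~\ref{def:defect}.
A standard example~\cite{Wood} gives an independent check that does not involve privacy.
Let $S_0$ be a single vertex, and form $S_h$ by joining a new vertex to every vertex of $K+1$ disjoint copies of $S_{h-1}$.
At defect $K$, some copy avoids the color of the new vertex, so $S_h$ needs $h+1$ colors by induction.
It has arboricity at most $h$ and at most $(K+2)^h$ vertices.
For $\epsilon=1$ and $K=O(\log n)$ we can take $h=\Theta(\log n/\log\log n)$, where the quoted bound would allow only $O(1)$ colors.
Neither argument applies to a notion of defect that counts only out-neighbors in an orientation.
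\end{remark}

\subsection{Graphs of given chromatic number}

\begin{theorem}\label{thm:lb-chi}
Let $q$ be an integer with $4\log^2n\le q\le\sqrt n$, and let $K\ge1$.
If an $\epsilon$-DP algorithm finds a $(C,K)$-coloring of every $q$-colorable graph with probability at least $1/2$, then
\[
C=\Omega\Bigl(q\log n\cdot\frac{\log q}{e^{2\epsilon}K}\Bigr).
\]
In particular, $C=\Omega(q\log n)$ when $q=n^{\Omega(1)}$, $\epsilon=O(1)$ and $K=O(\log n)$.
\end{theorem}

\begin{proof}
Let $d=\lfloor(q\log q)/2\rfloor$, so that $d\le n^{3/4}$.
We first show that $\mathbf G_d$ is $q$-colorable with probability at least $1-1/n$.

Color it greedily with $q$ colors in increasing order of the vertices.
Condition on the slots of the vertices below $y$, and suppose those vertices have been colored.
Let $\pi_{rj}$ be the probability that slot $(y,r)$ selects a vertex of color $j$, so that $\sum_j\pi_{rj}\le1/2$.
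Color $j$ is available at $y$ with probability
\[
u_j=\prod_r(1-\pi_{rj})\ge\exp\Bigl(-2\sum_r\pi_{rj}\Bigr).
\]
By convexity, $\sum_ju_j\ge qe^{-d/q}\ge\sqrt q\ge2L$.
View the slots as balls and the colors as bins, with one more bin for slots that select nothing.
By Lemma~\ref{lem:na}, no color is available with probability at most $\prod_j(1-u_j)\le n^{-2}$.
A union bound over $y$ proves the claim.

The algorithm therefore succeeds on $\mathbf G_d$ with probability at least $(1-1/n)/2>1/6$.
Lemma~\ref{lem:hard}, with $\Lambda\le16e^{2\epsilon}K/d$ and $\log(n/d)\ge L/4$, gives $C\ge dL/(192e^{2\epsilon}K)$.
\end{proof}

\subsection{Graphs of given maximum degree}

Like Christiansen et al.~\cite{CRSV}, we add a monochromatic star to the input.
We gain by counting all such stars at once under a random input.

\begin{theorem}\label{thm:lb-deg}
Let $1\le\Delta<n$, $1\le C\le n$ and $K\ge0$ be integers.
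If an $\epsilon$-DP algorithm $M$ finds a $(C,K)$-coloring of every graph of maximum degree at most $\Delta$ with probability at least $1/2$, then $K+1=\Omega(\Phi)$.
\end{theorem}

\begin{proof}
Put $t=K+1$.
A clique on $\Delta+1$ vertices shows that $t\ge\Delta/C$, so it remains to compare $t$ with the minimum in~\eqref{eq:phi}.
The third entry of that minimum is at most $L/\log2$.
We may therefore assume that $t\le\min\{\Delta/2,\ n/(8C),\ L\}$.

Let $\lambda=\Delta/(16n)$.
Draw $G$ from the graphs of maximum degree at most $\Delta$, with probability proportional to $\lambda^{|E(G)|}$.
Let $P(G,c)$ be the joint probability of input $G$ and output $c$.
The family is closed under edge deletion, so each pair is an edge with probability at most $\lambda$.

Call a vertex \emph{light} if its degree is at most $\Delta/2$.
By Markov's inequality, a vertex fails to be light with probability at most $1/8$.
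By Markov's inequality again, at least $n/2$ vertices are light with probability at least $3/4$.
Call $(G,c)$ \emph{good} if this holds and $c$ is a $(C,K)$-coloring of $G$.
The good pairs have total probability at least $1/4$.

Fix a good pair.
At least $n/4$ light vertices $v$ lie in color classes with at least $n/(4C)$ light vertices.
Each such $v$ has at least $n/(4C)-t\ge n/(8C)\ge t$ light non-neighbors of its own color, other than itself.
Joining $v$ to $t$ of them gives a graph $G'$ of maximum degree at most $\Delta$, and privacy gives
\[
P(G',c)\ge(\lambda e^{-\epsilon})^tP(G,c).
\]
There are at least $(n/4)(n/(8Ct))^t$ ways to choose the center $v$ and the $t$ leaves.

Conversely, suppose that $(G',c)$ arises in this way.
At most $t+1$ vertices have defect at least $t$ in $G'$, and the center is one of them.
The center has fewer than $2t$ neighbors of its own color, and the leaves are among these.
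So $(G',c)$ arises at most $(t+1)4^t\le8^t$ times.
Summing over good pairs and stars gives
\[
\frac14\cdot\frac n4\Bigl(\frac{n\lambda e^{-\epsilon}}{8Ct}\Bigr)^t\le8^t,
\qquad\text{that is,}\qquad
\frac n{16}\le\Bigl(\frac{1024\,e^\epsilon Ct}{\Delta}\Bigr)^t .
\]
Take logarithms and use $n\ge256$ and $t\le L$.
This gives $L/2\le t\bigl(\epsilon+11\log(2+CL/\Delta)\bigr)$, as required.
\end{proof}

\section{Conclusion}

At defect $O(\log n/\epsilon)$, every graph can be colored privately with $O(\log n)$ times its chromatic number of colors, and for constant $\epsilon$ this factor is necessary.
In terms of degeneracy and of maximum degree, efficient algorithms meet our lower bounds in the ranges stated above.
Our results are theoretical, and we have not evaluated the algorithms experimentally.
We leave open the optimal palette for $d$-inductive graphs at defects below $\log n/\epsilon$, and whether Theorem~\ref{thm:batch} is tight for every intermediate chromatic number.

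\end{document}
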